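# Conditional mean residual life at a given age: minimax rates beyond the regularity of the section

Claude

*Autonomous unpublished manuscript*

We study the estimation of the conditional mean residual life (MRL) at a given age, as a function of a $d$-dimensional covariate, from uncensored data. On a compact set, the MRL is assumed to lie in an anisotropic Besov ball $\mathcal B_{2,\infty}^{(\alpha,\beta)}$, with regularity $\alpha>0$ in the covariate and $\beta>1/2$ in age. The MRL and the at-risk density are bounded above and below, and a finite third moment suffices. The function to be estimated then has regularity only $s=\alpha(1-1/(2\beta))$. We find its minimax quadratic risk up to constants, and show that it is always polynomially smaller than $n^{-2s/(2s+d)}$. It is of order $n^{-2\alpha/(2\alpha+d)}$, the rate that Brunel and Comte obtained for $d=1$ after integrating over age, if and only if $\alpha\min(2,2\beta-1)>d$. In that case the same rate holds with a supremum over ages inside the loss. A block selection rule attains the rate at a given age adaptively when the conditional variance is bounded. An example shows that the estimators of Brunel and Comte cannot beat $n^{-2s/(2s+d)}$ at a given age, however their model is selected.

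**Keywords:** adaptive methods; anisotropic Besov space; mean residual life; minimax lower bound; trace theorem

**MSC 2020:** 62G05; 62C20; 62N02

## 1. Introduction

A life expectancy is usually wanted at one particular time, such as diagnosis or a visit one year into treatment. For a lifetime $Y$ and a covariate $X\in\mathbb R^d$, the relevant quantity is the conditional mean residual life (MRL)

$$e(y|x)=\mathbb E(Y-y\mid Y>y,\ X=x),$$

evaluated at a given age $y=t$. We write $e_t=e(t|\cdot)$ for this section. In particular, $e_0$ is the regression function of $Y$ on $X$.

Without covariates, the empirical MRL was studied by Yang (1978) and by Hall and Wellner (2017). McLain and Ghosh (2011) proposed nonparametric estimators with covariates. Brunel and Comte (2011) introduced a regression-type contrast and proved an oracle inequality for $d=1$. When $e$ has Besov regularity $\alpha>1/2$ in $x$ and $\beta>1$ in $y$, their estimator has the one-variable rate $n^{-2\alpha/(2\alpha+1)}$ for the risk integrated in both variables. It selects a single covariate resolution and keeps the space in the age direction as large as possible. Related rates for conditional distributions appear in Brunel, Comte and Lacour (2010), Pic, Dombry, Naveau and Taillardat (2023), and Kunkel, Trabs and Gneiting (2026). The losses in these works do not isolate one value of the response.

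Brunel and Comte also plot their estimator at a fixed age, a use that the integrated risk does not cover. We ask whether their rate survives there. Their regularity assumption is an $\mathbb L^2$ condition, so by the trace theorem (Nikol'skii 1975) the section $e_t$ has regularity only

$$s=\alpha\Big(1-\frac1{2\beta}\Big)<\alpha .$$

This suggests the slower rate $n^{-2s/(2s+d)}$, and we show that their estimators can indeed be that slow.

The minimax rate is nevertheless faster. Put $\gamma=\min(1,\beta-1/2)$. Let $\bar n=n/\log n$ if $\beta=3/2$, and $\bar n=n$ otherwise. For uncensored data, under the boundedness and moment conditions (A1)–(A3) below, we prove that for all $\alpha>0$ and $\beta>1/2$ the minimax risk for $e_t$ is of order

$$\psi_n=\begin{cases} n^{-2\alpha/(2\alpha+d)} & \text{if } 2\alpha\gamma>d,\\ \bar n^{-2\alpha/(2\alpha+d)}\log n & \text{if } 2\alpha\gamma=d,\\ \bar n^{-2s/(2s+d-\alpha\gamma/\beta)} & \text{if } 2\alpha\gamma<d.\end{cases}\tag{1}$$

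In the first case, fixing the age loses regularity but costs nothing in the rate. In the other two cases, which meet the range of Brunel and Comte, no estimator retains their rate. To our knowledge, neither phenomenon has been described before.

The explanation is that $e_t$ can be much rougher than the neighbouring sections only because of deaths that occur close to age $t$. Such deaths are rare, so their contribution can be estimated with a small variance. It pays to refine the covariate resolution as the age scale shrinks.

Several ingredients are borrowed. Exploiting the small variance of fine-scale increments is the principle of multilevel Monte Carlo (Heinrich 2001). We also use tensor multiresolution expansions (Neumann and von Sachs 1997), block thresholding (Hall, Kerkyacharian and Picard 1998) and hold-out selection (Wegkamp 2003). Tang and Yang (2025) let a covariate bandwidth depend on the resolution in the response, for other losses.

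Section 2 describes the estimator. Section 3 gives an oracle inequality and the minimax rates. Section 4 presents the examples behind the lower bounds. The proofs are in Section 5.

## 2. Estimation strategy

### 2.1. *Assumptions and collections of linear spaces*

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ that has a density, with $Y>0$. We work on $A=[0,1]^d\times[0,1]$ and regard $e$ as a function of $(x,y)$. The norm and scalar product of $\mathbb L^2([0,1]^d)$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the norm of $\mathbb L^2(A)$ by $\|\cdot\|_A$. For a function $g$ on $A$, set $g_t=g(\cdot,t)$ and

$$\|g\|_*^2=\int_{[0,1]^d}\ \sup_{0\le y\le1}g^2(x,y)\,\mathrm dx ,$$

so that $\|g_t\|\le\|g\|_*$.

Let $f_X$ be the density of $X$. Define the at-risk density $\bar F_1(x,y)=f_X(x)\mathbb P(Y>y|X=x)$ and the moments $m_k(x)=\mathbb E(Y^k|X=x)$. We assume the following.

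**(A1)** $\bar F_1\ge f_0>0$ on $A$, and $f_X\le f_1$ on $[0,1]^d$.

**(A2)** $1/B\le e\le B$ on $A$.

**(A3)** $\|m_2\|_{\mathbb L^q([0,1]^d)}\le V$, for a given $q\in[2,\infty]$.

No regularity of $f_X$ is required.

*Remark 2.1* Condition (A1) and the upper bound in (A2) are those of Brunel and Comte. The lower bound in (A2) is additional, but it holds whenever (A1) extends to an age slightly beyond 1. Hölder's inequality gives $m_2^{k-1}\le m_1^{k-2}m_k\le B^{k-2}m_k$. Hence a bound on $\mathbb E(Y^k)$ implies (A3) with $q=k-1$. A third moment gives $q=2$, and their sixth moment gives $q=5$.

Fix an integer $r\ge0$. Let $F_j$ be the space of functions on $[0,1]^d$ that are polynomials of degree at most $r$ in each coordinate on each dyadic cube of side $2^{-j}$. Let $H_l$ be the corresponding space on the age interval $[0,1]$, with mesh $2^{-l}$. The orthogonal projections on these spaces, acting on the relevant variable, are $P_j^x$ and $P_l^y$. We set

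$$Q_j^x=P_j^x-P_{j-1}^x,\qquad Q_l^y=P_l^y-P_{l-1}^y,\qquad P_{-1}^x=P_{-1}^y=0 .$$

The dyadic interval of length $2^{-l}$ containing $t$ is denoted by $I_l(t)$.

Throughout, $n$ is even and large enough. The positive constants $C$ and $\kappa$ may change from line to line. They depend on $d$, $r$ and the constants in the assumptions, but not on $n$ or $t$.

### 2.2. *Minimising the contrast*

For $T$ supported in $A$, the contrast of Brunel and Comte is

$$\Gamma_n(T)=\frac1n\sum_{i=1}^n\int_0^1\{T^2(X_i,y)-2(Y_i-y)T(X_i,y)\}\mathbf 1_{\{Y_i>y\}}\,\mathrm dy .$$

We use it to build an undersmoothed pilot estimator from half of the sample, by minimising over $F_J$ separately at each age.

Let $K=2^{Jd}$ be the number of dyadic cubes $c$ of side $2^{-J}$, and let $N=n/(2K)$. Let $p_c$ be the vector of tensor Legendre polynomials on $c$, extended by zero and normalised by $K\int p_cp_c^\top=\mathrm{Id}$. Then $|p_c|\le C$. For $x\in c$, define

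$$G_c(y)=\frac1N\sum_{i\le n/2}p_c(X_i)p_c(X_i)^\top\mathbf 1_{\{Y_i>y\}},\qquad U(x,y)=p_c(x)^\top G_c(y)^{-1}\frac1N\sum_{i\le n/2}p_c(X_i)(Y_i-y)_+ .$$

We set $U(x,y)=0$ if the smallest eigenvalue of $G_c(y)$ is less than $1/n$. The second half of the sample gives an independent copy $U'$.

### 2.3. *Definition of the estimator*

Let $J$ be the largest integer such that $K\le n/\log^2n$. For $t\in[0,1]$, consider the blocks

$$\theta_{jl}=(Q_j^xQ_l^ye)_t,\qquad \hat\theta_{jl}=(Q_j^xQ_l^yU)_t,\qquad \hat\theta_{jl}'=(Q_j^xQ_l^yU')_t .$$

A block is kept when it predicts its copy at least as well as zero does:

$$\tilde e_t=\sum_{j=0}^{J}\sum_{l=0}^{J^2}\hat\theta_{jl}\,\mathbf 1\big\{\|\hat\theta_{jl}-\hat\theta'_{jl}\|\le\|\hat\theta'_{jl}\|\big\}.\tag{2}$$

Only the degree $r$ has to be chosen. There is no penalty constant, and $f_0$ need not be estimated.

## 3. Oracle inequality and rates of convergence

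### 3.1. *Risk bound at a given age*

Let $q'\in[1,2]$ be the exponent conjugate to $q$. Put $w_0(t)=1$ and

$$w_l(t)=\big\|\mathbb P(Y\in I_{l-1}(t)\mid X=\cdot)\big\|_{\mathbb L^{q'}([0,1]^d)},\qquad l\ge1 .$$

**Theorem 3.1** *Under* (A1)–(A3), *for every* $t\in[0,1]$,

$$\begin{aligned}\mathbb E\|\tilde e_t-e_t\|^2\le{}& C\sum_{j=0}^J\Bigg(\sum_{l=0}^{J^2}\min\Bigg\{\|\theta_{jl}\|,\sqrt{\frac{2^{jd}w_l(t)}n}\Bigg\}\Bigg)^2\\&+C\log^5(n)\Big(n^{-1+1/q}+\|e-P_J^xe\|_*^2+\|e-P_{J^2}^ye\|_*^2\Big).\end{aligned}$$

The usual variance term $2^{jd}/n$ is thus multiplied by the probability of dying near age $t$, at scale $2^{-l}$.

### 3.2. *Rates of convergence on Besov spaces*

Let $0<\alpha<r+1$, $1/2<\beta<r+1$ and $L>0$. We denote by $\mathcal P$ the set of laws that satisfy (A1)–(A3) and, for all $h>0$,

$$\|\Delta_{h,x_k}^{r+1}e\|_A\le Lh^\alpha\quad(k=1,\dots,d),\qquad \|\Delta_{h,y}^{r+1}e\|_A\le Lh^\beta.\tag{3}$$

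Here $\Delta^{r+1}_{h,z}$ is the difference of order $r+1$ and step $h$ in the variable $z$, set to zero when it involves a point outside $A$. Condition (3) places $e$ in a ball of $\mathcal B^{(\alpha,\beta)}_{2,\infty}(A)$.

We suppose that $f_0<\exp(-1)$, $f_1\ge1$, $B>1$ and $V>2$. This leaves room in $\mathcal P$ around the standard exponential lifetime with a uniform covariate, and is needed only for the lower bounds.

**Theorem 3.2** *Let* $\psi_n$ *be given by* (1). *For every* $q\in[2,\infty]$ *and* $t\in[0,1]$,

$$\kappa\psi_n\le\inf_{\hat g}\sup_{\mathcal P}\mathbb E\|\hat g-e_t\|^2\le C\psi_n,$$

*where the infimum is over all estimators. If* $q>1+2\alpha/d$, *the upper bound is attained by the estimator* (2).

The estimator (2) therefore adapts to all the pairs $(\alpha,\beta)$ above when the conditional variance is bounded. Under a sixth moment alone, the adaptive statement covers $\alpha<2d$.

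The next result concerns an age that may be chosen, for each value of the covariate, in the least favourable way.

**Theorem 3.3** *For every* $q\in[2,\infty]$,

$$\kappa\psi_n\le\inf_{\hat e}\sup_{\mathcal P}\mathbb E\|\hat e-e\|_*^2\le C\psi_n\log^5n ,$$

*and the factor* $\log^5n$ *can be removed if* $2\alpha\gamma>d$. *In particular, the rate* $n^{-2\alpha/(2\alpha+d)}$ *is attainable for this loss if and only if* $\alpha\min(2,2\beta-1)>d$.

The estimator used for Theorem 3.3 depends on $(\alpha,\beta)$. We do not determine the exact power of the logarithm for this loss when $2\alpha\gamma\le d$.

*Remark 3.1* Take $d=1$, $\alpha>1/2$ and $\beta>1$, as in Corollary 3.1 of Brunel and Comte. If $\beta>(\alpha+1)/(2\alpha)$, their rate remains attainable on $\mathcal P$ when the integral over age is replaced by a supremum. Otherwise it is not attainable even at one prescribed age.

## 4. Examples

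### 4.1. *Lifetimes perturbed near one age*

Fix $t\in[0,1]$ and write $b=\beta-1/2$. Let $\chi$ be the $d$-fold tensor product of a compactly supported orthonormal wavelet of class $C^{r+1}$ with $r+1$ vanishing moments (Daubechies 1992). Put $\chi_{jk}(x)=\chi(2^jx-k)$, and let $\mathcal Z_j$ be the set of $k\in\mathbb Z^d$ for which $\chi_{jk}$ is supported in $[0,1]^d$. These functions are orthogonal, $\|\chi_{jk}\|^2=2^{-jd}$, and $\sum_k|\chi_{jk}|\le C_\chi$ for a constant $C_\chi$.

Choose a smooth function $\phi$ supported in $[-1,1]$, with $\phi(0)=1$. Choose also a smooth nondecreasing function $\Phi$ whose derivative is supported in $[-2,2]$ and satisfies $\Phi'\ge\max(1,2C_\chi|\phi'|)$ on $[-1,1]$.

Let $\Lambda\subset\mathbb N$, let $(j_l)_{l\in\Lambda}$ be distinct nonnegative integers, and let

$$0\le\delta_l\le\min(2^{l/2-\alpha j_l},\,2^{-lb}).\tag{4}$$

For signs $\sigma_{lk}=\pm1$ and $y\ge0$, define

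$$e^\sigma(y|x)=1+\varepsilon\sum_{l\ge0}2^{-lb}\Phi(2^l(y-t))+\varepsilon\sum_{l\in\Lambda}\delta_l\,\phi(2^l(y-t))\sum_{k\in\mathcal Z_{j_l}}\sigma_{lk}\chi_{j_lk}(x).\tag{5}$$

The first sum produces, up to a constant, as many deaths near $t$ as (3) allows. The second sum redistributes them according to the covariate.

**Proposition 4.1** *For all sufficiently small* $\varepsilon>0$, *independently of* $t$, $\Lambda$, $(j_l)$, $(\delta_l)$ *and* $\sigma$, *the function* (5) *is the conditional MRL of a law* $P_\sigma\in\mathcal P$ *with* $X$ *uniform on* $[0,1]^d$. *Uniformly in* $x$ *and* $y\ge0$,

$$P_\sigma(Y>y|X=x)=(1+O(\varepsilon))\exp\{-(1+O(\varepsilon))y\}.\tag{6}$$

All our lower bounds use these laws, so none of them is caused by heavy tails.

### 4.2. *A single covariate resolution is not enough*

**Theorem 4.1** (a) *Let* $l_n\to\infty$ *and* $2^{J_nd}=o(n)$. *For* $j\le J_n$, *let* $\hat e^{(j)}$ *minimise* $\Gamma_n$ *over* $F_j\otimes H_{l_n}$. *For every* $t\in[0,1]$, *there is a law in* $\mathcal P$, *not depending on* $n$, *under which*

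$$\mathbb P\Big(\min_{j\le J_n}\|\hat e_t^{(j)}-e_t\|^2\ge\kappa\, n^{-2s/(2s+d)}\Big)\longrightarrow1 .$$

(b) *Every estimator* $\hat g=W_0+\sum_iW_iY_i$, *where the functions* $W_i\in\mathbb L^2([0,1]^d)$ *depend only on the covariates, satisfies* $\sup_{\mathcal P}\mathbb E\|\hat g-e_0\|^2\ge\kappa\, n^{-2s/(2s+d)}$.

The estimator of Brunel and Comte equals either zero or one of the $\hat e^{(j)}$. Part (a) therefore applies to it for any penalty, and even if an oracle selects the model. This is compatible with their bound on the integrated risk. Table 1 compares the exponents.

Table 1. Exponents of $1/n$ for $d=1$.

| $(\alpha,\beta)$ | $s$ | Integrated rate of Brunel and Comte | Lower bound for their estimator at a given age | Minimax rate at a given age |
|---|---|---|---|---|
| $(1,2)$ | $3/4$ | $2/3$ | $3/5$ | $2/3$ |
| $(2,5/4)$ | $6/5$ | $4/5$ | $12/17$ | $4/5$ |
| $(2/3,9/8)$ | $10/27$ | $4/7$ | $20/47$ | $20/37$ |

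## 5. Proofs

Recall that $b=\beta-1/2$, so that $s=\alpha b/\beta$ and $\gamma=\min(1,b)$. Define

$$\omega_l=2^{-l}\sum_{k=0}^l2^{k(1-b)}.$$

Then $\omega_l\asymp2^{-l\gamma}$ if $\beta\ne3/2$, and $\omega_l=(l+1)2^{-l}$ if $\beta=3/2$. For a function $g$ of age, $\operatorname{osc}_lg$ denotes its largest oscillation on a dyadic interval of length $2^{-l}$ in $[0,1]$.

The kernel of $P_j^x$ is bounded by $C2^{jd}$, and vanishes unless both arguments lie in the same cube. The analogous statement holds for $P_l^y$. Consequently, all our projections are uniformly bounded for $\|\cdot\|_*$. Since $Q_l^y$ annihilates constants for $l\ge1$, we also have

$$Q_l^yg(t)=\int_{I_{l-1}(t)}k_l(t,y)\{g(y)-g(t)\}\,\mathrm dy,\qquad\int|k_l(t,y)|\,\mathrm dy\le C.\tag{7}$$

### 5.1. *Consequences of the regularity assumption*

**Lemma 5.1** *For a law in* $\mathcal P$ *and* $j,l\ge0$:

(i) $\|e-P_l^ye\|_*\le C2^{-lb}$ *and* $\|e-P_j^xe\|_*\le C2^{-js}$;

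(ii) $\|Q_j^xQ_l^ye\|_*+\|(\mathrm{Id}-P_j^x)Q_l^ye\|_*\le C\min(2^{l/2-j\alpha},2^{-lb})$;

(iii) *the function* $\pi_l(x)=\max_t\mathbb P(Y\in I_l(t)|X=x)$ *satisfies* $\|\pi_l\|\le C\omega_l$.

*Proof* We use Whitney's inequality with the averaged modulus of smoothness (DeVore and Lorentz 1993, Chapter 6). It bounds the squared distance from $g\in\mathbb L^2([0,1])$ to $H_l$ by $C2^l\int_0^{2^{-l}}\|\Delta_h^{r+1}g\|_2^2\,\mathrm dh$. Applying it in each variable, with (3) and Fubini's theorem, gives

$$\|e-P_j^xe\|_A\le C2^{-j\alpha},\qquad\|e-P_l^ye\|_A\le C2^{-l\beta}.$$

If $g(x,\cdot)\in H_l$ for all $x$, then $\|g\|_*\le C2^{l/2}\|g\|_A$. This proves (ii), and also $\|Q_l^ye\|_*\le C2^{-lb}$.

As $e(\cdot|x)$ is continuous, $e=\sum_lQ_l^ye$ uniformly in $y$, which gives the first bound in (i). Splitting $e$ into $P_l^ye$ and $e-P_l^ye$ then yields

$$\|e-P_j^xe\|_*\le C(2^{l/2-j\alpha}+2^{-lb}).$$

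The choice $l=\lceil j\alpha/\beta\rceil$ gives the second bound.

For $g\in H_k$, Markov's inequality for polynomials gives $\operatorname{osc}_lg\le C\min(1,2^{k-l})\|g\|_\infty$. Hence

$$\|\operatorname{osc}_le\|\le C\sum_k\min(1,2^{k-l})2^{-kb}\le C\omega_l .$$

Finally, for $0\le y<y'\le1$,

$$\begin{aligned}y'-y+e(y'|x)-e(y|x)&=\mathbb E\big[\{y'+e(y'|x)-Y\}\mathbf 1_{\{Y\le y'\}}\mid Y>y,X=x\big]\\&\ge B^{-1}\,\mathbb P(y<Y\le y'|X=x).\end{aligned}$$

Thus $\pi_l\le B(2^{-l}+\operatorname{osc}_le)$, and (iii) follows. ∎

### 5.2. *Study of the pilot estimator*

For a dyadic cube $c$ of side $2^{-J}$ and an interval $I\subset[0,1]$, set

$$v_c=1+\Big(K\int_cm_2^2\Big)^{1/2},\qquad\pi_c(I)=K\int_c\mathbb P(Y\in I|X=x)\,\mathrm dx,\qquad\pi_{c,l}=\max_t\pi_c(I_l(t)).$$

By (A3) and the inequalities of Jensen and Hölder,

$$\max_cv_c\le CK^{1/q},\quad\frac1K\sum_cv_c\le C,\quad\frac1K\sum_cv_c\pi_c(I_{l-1}(t))\le Cw_l(t),\quad\frac1K\sum_cv_c\pi_{c,l}\le C\|\pi_l\|.\tag{8}$$

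**Lemma 5.2** *Assume* (A1)–(A3), *and let* $J$ *be any integer such that* $K\le n/\log^2n$. *Then* $U=e+\xi+\zeta$, *where* $\xi(x,y)=\sum_cp_c(x)^\top\xi_c(y)$ *and the processes* $\xi_c$ *are independent and centred given the covariates. Moreover:*

(i) $\mathbb E\|\zeta\|_*^2\le C(\|e-P_J^xe\|_*^2+1/n)$;

(ii) $\mathbb E|\xi_c(y)-\xi_c(y')|^2\le Cv_c\pi_c(I)/N$ *for* $y,y'\in I$;

(iii) $\mathbb E\sup_y|\xi_c(y)|^2\le Cv_c/N$ *and* $\mathbb E(\operatorname{osc}_l\xi_c)^2\le Cv_c(l+1)^2(\pi_{c,l}/N+1/N^2)$.

*Proof* All sums run over $i\le n/2$. Let $\mathcal F_y$ be generated by the pairs $(X_i,Y_i\wedge y)$. When $X_i\in[0,1]^d$, the right-continuous martingale

$$M_i(y)=\mathbb E(Y_i|\mathcal F_y)=Y_i\mathbf 1_{\{Y_i\le y\}}+\{y+e(y|X_i)\}\mathbf 1_{\{Y_i>y\}},\qquad0\le y\le1,$$

takes its values in $[0,B+1]$. It satisfies

$$(Y_i-y)_+=e(y|X_i)\mathbf 1_{\{Y_i>y\}}+Y_i-M_i(y).\tag{9}$$

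Let $R_c(y)$ be the matrix obtained by applying $u\mapsto1/\max(u,f_0/2)$ to the eigenvalues of $G_c(y)$. Define

$$S_c(y)=\frac1N\sum_ip_c(X_i)\{Y_i-M_i(y)\},\qquad\xi_c(y)=R_c(y)S_c(y).$$

The matrix $R_c(y)$ is bounded and $\mathcal F_y$-measurable, and $\mathbb E(S_c(y)|\mathcal F_y)=0$. So $\xi_c$ is centred given the covariates. Conditional independence holds because different cubes involve different observations. We shall use twice the elementary bound

$$\mathbb E\Big(\frac1N\sum_{X_i\in c}g(X_i)\Big)^2\le CK\int_cg^2.\tag{10}$$

(i) Let $\Omega_c=\{G_c(1)\ge(f_0/2)\mathrm{Id}\}$. Since $\mathbb EG_c(1)\ge f_0\mathrm{Id}$, Bernstein's inequality applied to each entry gives $\mathbb P(\Omega_c)\ge1-C\exp(-\kappa N)$.

On $\Omega_c$, monotonicity of $G_c$ implies $R_c(y)=G_c(y)^{-1}$ for all $y\le1$. The least squares fit reproduces $P_J^xe$. With $g=\sup_y|e-P_J^xe|$, identity (9) therefore gives

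$$\sup_y|\zeta(x,y)|\le g(x)+\frac CN\sum_{X_i\in c}g(X_i),\qquad x\in c.$$

By (10), these terms contribute at most $C\|g\|^2$ to $\mathbb E\|\zeta\|_*^2$.

Outside $\Omega_c$, we have $|\zeta|\le Cn\{1+\sum_{X_i\in c}(1+Y_i)\}$ on $c\times[0,1]$. If $\Omega_c$ fails, it still fails when observation $i$ is deleted from $G_c(1)$. The latter event is independent of $(X_i,Y_i)$ and has probability at most $C\exp(-\kappa N)$. The remaining contribution is thus at most $Cn^4\exp(-\kappa N)\le C/n$, because $N\ge\frac12\log^2n$.

(ii) Let $y<y'$, and let $D$ count the observations with $X_i\in c$ and $y<Y_i\le y'$. A Lipschitz function of a symmetric matrix is Lipschitz for the Frobenius norm. Hence $|R_c(y)-R_c(y')|\le C\min(1,D/N)$, and

$$|\xi_c(y)-\xi_c(y')|\le C|S_c(y)-S_c(y')|+C\min(1,D/N)\,|S_c(y')|.\tag{11}$$

The increment $M_i(y')-M_i(y)$ vanishes if $Y_i\le y$. Given $X_i\in c$ and $Y_i>y$, the bounded variable $M_i(y')$ has mean $M_i(y)$, and it equals $y'+e(y'|X_i)$ unless $Y_i\le y'$. Therefore

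$$\mathbb E[\{M_i(y')-M_i(y)\}^2|X_i]\le(B+1)^2\,\mathbb P(y<Y_i\le y'|X_i),$$

and

$$\mathbb E|S_c(y)-S_c(y')|^2\le C\pi_c(I)/N.\tag{12}$$

For the last term of (11), use $\min(1,D/N)^2\le D/N$ and condition on $\mathcal F_{y'}$. This gives

$$\mathbb E\Big[\frac DN|S_c(y')|^2\Big]\le\frac C{N^3}\,\mathbb E\Big[D\sum_{X_i\in c}Y_i^2\mathbf 1_{\{Y_i>y'\}}\Big]\le\frac{Cv_c\pi_c(I)}N .$$

The last step holds because no observation contributes to both factors.

(iii) By Bernstein's inequality, a sum of independent, centred, uniformly bounded variables with total variance $v$ has $\mathbb L^k$ norm at most $C(\sqrt{kv}+k)$. Take $k=4(l+1)$, so that a maximum over $2^l$ intervals increases $\mathbb L^k$ norms by a bounded factor. On each dyadic interval, the increment of $S_c$ from the left endpoint is a martingale. Doob's inequality and (12) give

$$\{\mathbb E(\operatorname{osc}_lS_c)^4\}^{1/4}\le C(l+1)\big(\sqrt{\pi_{c,l}/N}+1/N\big).$$

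Let $D^*$ be the largest number of deaths from $c$ in a dyadic interval of length $2^{-l}$. In the same way,

$$\{\mathbb E(D^*/N)^4\}^{1/4}\le C\{\pi_{c,l}+(l+1)/N\}.$$

By (A1), $\mathbb E(|S_c(1)|^2|\mathcal F_1)\le CN^{-2}\sum_{X_i\in c}m_2(X_i)$. By (10), this variable has $\mathbb L^2$ norm at most $Cv_c/N$.

Since $\sup_y|S_c(y)|\le|S_c(1)|+\operatorname{osc}_0S_c$, the first bound in (iii) follows. Moreover, (11) gives

$$\operatorname{osc}_l\xi_c\le C\operatorname{osc}_lS_c+C(D^*/N)\big(|S_c(1)|+\operatorname{osc}_0S_c\big).$$

The variable $D^*$ is $\mathcal F_1$-measurable and $\pi_{c,l}\le1$. Conditioning on $\mathcal F_1$ and applying the Cauchy–Schwarz inequality yields the second bound. ∎

### 5.3. *Proof of Theorem 3.1*

Let $\eta_c=Q_l^y\xi_c(t)$. These vectors are centred and uncorrelated. By (7) and Lemma 5.2,

$$\mathbb E|\eta_c|^2\le Cv_c\pi_c(I_{l-1}(t))/N\quad(l\ge1),\qquad \mathbb E|\eta_c|^2\le Cv_c/N\quad(l=0).$$

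Each coordinate $p$ of $p_c$ has $\mathbb L^1$ norm at most $C/K$ and squared $\mathbb L^2$ norm $1/K$. Thus

$$\|P_j^xp\|^2\le C\min(2^{jd}/K^2,\,1/K).\tag{13}$$

Together with (8), this gives, for all $j,l\ge0$ and every deterministic $u$ with $\|u\|\le1$,

$$\mathbb E\|(Q_j^xQ_l^y\xi)_t\|^2\le C\frac{2^{jd}w_l(t)}n,\qquad\mathbb E\langle u,(Q_l^y\xi)_t\rangle^2\le\frac1K\max_c\mathbb E|\eta_c|^2\le Cn^{-1+1/q}.\tag{14}$$

Now fix a block and drop its indices. We have

$$\|\hat\theta-\hat\theta'\|^2-\|\hat\theta'\|^2=\|\hat\theta-\theta\|^2-\|\theta\|^2-2\langle\hat\theta,\hat\theta'-\theta\rangle .$$

The error on this block is either $\|\hat\theta-\theta\|$ or $\|\theta\|$. If rule (2) selects the larger one, their squares differ by at most $2|\langle\hat\theta,\hat\theta'-\theta\rangle|$. Their sum is at least $\|\hat\theta\|$. So the error is always at most

$$\min(\|\hat\theta-\theta\|,\|\theta\|)+2|\langle u,\hat\theta'-\theta\rangle|,\qquad u=\hat\theta/\|\hat\theta\|,$$

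with $u=0$ if $\hat\theta=0$.

The function $u$ lies in the range of $Q_j^x$ and is independent of $U'$. By (14), the root mean square error on the block is at most

$$C\min\big\{\|\theta_{jl}\|,(2^{jd}w_l(t)/n)^{1/2}\big\}+C\big(n^{-1+1/q}+\mathbb E\|\zeta\|_*^2\big)^{1/2}.$$

Sum over $l$ by Minkowski's inequality and over $j$ by orthogonality. The second term acquires a factor $(J+1)(J^2+1)^2\le C\log^5n$ in the squared risk. The omitted blocks contribute at most

$$\|e-P_J^xP_{J^2}^ye\|_*^2\le C\big(\|e-P_J^xe\|_*^2+\|e-P_{J^2}^ye\|_*^2\big).$$

Lemma 5.2(i) completes the proof. ∎

### 5.4. *Proof of the upper bounds in Theorem 3.2*

Set

$$\tau_{jl}=\min\Big(\frac{2^{jd}\omega_l}n,\ 2^{l-2j\alpha},\ 2^{-2lb}\Big),\qquad\rho_l=2^{ld/(2\alpha+d)}\Big(\frac{\omega_l}n\Big)^{2\alpha/(2\alpha+d)}.$$

Let $j(l)$ be the largest integer $j$ such that $2^{j(2\alpha+d)}\le n2^l/\omega_l$. Then

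$$\kappa\rho_l\le2^{j(l)d}\omega_l/n\le\rho_l\le2^{l-2\alpha j(l)}\le C\rho_l.\tag{15}$$

The sequence $2^{lb}\omega_l$ is increasing. Hence $2^{2lb}\rho_l$ increases at least geometrically, with bounded successive ratios. Let $l^*$ be the last index at which it is at most 1. Then $l^*\asymp\log n$ and $\rho_{l^*}\asymp2^{-2l^*b}$. Solving the latter relation gives

$$\rho_{l^*}\asymp\bar n^{-2s/(2s+d-\alpha\gamma/\beta)}.$$

Furthermore,

$$\rho_l\asymp n^{-2\alpha/(2\alpha+d)}\,2^{l(d-2\alpha\gamma)/(2\alpha+d)},$$

with $n$ replaced by $n/(l+1)$ if $\beta=3/2$. Considering the three possible signs of $d-2\alpha\gamma$, we obtain

$$\sum_{l\le l^*}\rho_l\asymp\psi_n.\tag{16}$$

The exponent $\nu$ of $1/n$ in $\psi_n$ is the smaller of $2\alpha/(2\alpha+d)$ and $2s/(2s+d-\alpha\gamma/\beta)$. Since $0<\alpha\gamma/\beta\le s$,

$$\frac{2s}{2s+d}<\nu\le\frac{2s}{s+d},\tag{17}$$

and the second inequality is strict if $2\alpha\gamma>d$.

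We claim that

$$\sum_{j\ge0}\Big(\sum_{l\ge0}\sqrt{\tau_{jl}}\Big)^2\le C\psi_n.\tag{18}$$

For fixed $j$, $\tau_{jl}$ is the minimum of $2^{l-2j\alpha}$ and a sequence $z_l$ that satisfies $z_{l+k}\le C2^{-k\gamma/2}z_l$. Splitting the sum at the first $l$ for which $z_l\le2^{l-2j\alpha}$ shows that $(\sum_l\sqrt{\tau_{jl}})^2\le C\max_l\tau_{jl}$. It remains to bound $\sum_{j,l}\tau_{jl}$.

By (15), $\sum_j\tau_{jl}\le C\rho_l$, which handles $l\le l^*$. For $l>l^*$, choose $a\in(0,1)$ with $a<2b(1-a)$. Since $\rho_l\le C2^{l-l^*}\rho_{l^*}$,

$$\sum_j\tau_{jl}\le C\,2^{-2lb(1-a)}\rho_l^a\le C\rho_{l^*}2^{(l-l^*)\{a-2b(1-a)\}}.$$

These terms sum to $O(\rho_{l^*})$, and (18) follows from (16).

*The adaptive estimator.* By Lemma 5.1(iii), $w_l(t)\le C\omega_l$. By Lemma 5.1(ii) and (18), the main term in Theorem 3.1 is then $O(\psi_n)$. By Lemma 5.1(i), the remainder is at most a power of $\log n$ times $n^{-1+1/q}+n^{-2s/d}$. This is $o(\psi_n)$ when $q>1+2\alpha/d$, by (17).

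*General $q\ge2$.* Consider

$$\check e=\sum_{l\le l^*}P_{j(l)}^xQ_l^yU .$$

Its error is

$$\check e-e=\sum_{l\le l^*}\big\{P_{j(l)}^xQ_l^y\xi-(\mathrm{Id}-P_{j(l)}^x)Q_l^ye\big\}+\sum_{l\le l^*}P_{j(l)}^xQ_l^y\zeta-(e-P_{l^*}^ye).\tag{19}$$

The last two terms have mean squared $\|\cdot\|_*$ norm at most

$$C\log^2(n)(K^{-2s/d}+1/n)+C\rho_{l^*}.\tag{20}$$

This is $O(\psi_n)$ for $K\asymp n/\log^2n$.

Expand the first term of (19) in blocks at age $t$. Block $(j,l)$ has mean squared norm at most $C\tau_{jl}$. This follows from (14) and (15) when $j\le j(l)$, and from Lemma 5.1(ii) when $j>j(l)$. Orthogonality in $j$, Minkowski's inequality and (18) give $\mathbb E\|\check e_t-e_t\|^2\le C\psi_n$. ∎

### 5.5. *Proof of the upper bounds in Theorem 3.3*

We use $\check e$ with the coarser pilot $K\asymp n^{d/(s+d)}$. Then $1/N\asymp K^{-s/d}\asymp n^{-s/(s+d)}$.

Nemirovski's inequality (Dümbgen, van de Geer, Veraar and Wellner 2010) states that independent centred vectors $Z_c\in\mathbb R^m$ satisfy

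$$\mathbb E\Big|\sum_cZ_c\Big|_\infty^2\le C\log(2m)\sum_c\mathbb E|Z_c|_\infty^2 .$$

On $H_l$, the supremum norm is equivalent, uniformly in $l$, to a maximum over $(r+1)2^l$ points. For each $x$, we apply the inequality conditionally on the covariates to

$$P_j^xQ_l^y\xi(x,\cdot)=\sum_c(P_j^xp_c)(x)^\top Q_l^y\xi_c .$$

We then integrate in $x$. By (7), (8), (13) and Lemmas 5.1(iii) and 5.2(iii),

$$\mathbb E\|P_j^xQ_l^y\xi\|_*^2\le C(l+1)^3\Big(\frac{2^{jd}\omega_l}n+\frac1{N^2}\Big).$$

Combining this with (15), (19), (20) and Lemma 5.1(ii) gives

$$(\mathbb E\|\check e-e\|_*^2)^{1/2}\le C\sum_{l\le l^*}(l+1)^{3/2}\sqrt{\rho_l}+C\log^{5/2}(n)\big(n^{-s/(s+d)}+n^{-1/2}\big).$$

By (16) and (17), the right-hand side is $O(\sqrt{\psi_n}\log^{5/2}n)$.

If $2\alpha\gamma>d$, then $\rho_l/\rho_0$ decays geometrically, so the sum is $O(\sqrt{\rho_0})$. The last term is then negligible, because $\nu<1$ and (17) is strict. ∎

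### 5.6. *Proof of Proposition 4.1*

The constants in this proof do not depend on $\varepsilon$. We have $|e^\sigma-1|\le C\varepsilon$, and $e^\sigma$ is absolutely continuous in $y$. Set

$$\lambda_0(y)=1+\varepsilon\sum_{l\ge0}2^{l(1-b)}\Phi'(2^l(y-t)).$$

Compare the two sums in (5) term by term, using (4) and the choice of $\Phi$. This gives

$$\tfrac12\lambda_0\le1+\partial_ye^\sigma\le\tfrac32\lambda_0,\qquad\int_0^2\lambda_0\le C,\qquad\lambda_0(y)\ge\varepsilon2^l\omega_l\ \text{ if }|y-t|\le2^{-l}.\tag{21}$$

Thus $\lambda_\sigma=(1+\partial_ye^\sigma)/e^\sigma$ is a positive hazard rate. Its survival function is given by the classical inversion formula (Hall and Wellner 1981):

$$\bar F_\sigma(y|x)=\frac{e^\sigma(0|x)}{e^\sigma(y|x)}\exp\Big(-\int_0^y\frac{\mathrm du}{e^\sigma(u|x)}\Big).$$

The product $e^\sigma\bar F_\sigma$ has derivative $-\bar F_\sigma$ and tends to zero at infinity, so $e^\sigma$ is indeed the MRL. This proves (6), and (A1)–(A3) follow for small $\varepsilon$.

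It remains to check (3). The difference $\Delta_{h,y}^{r+1}$ of the $l$th term of either sum in (5) has norm at most

$$C\varepsilon2^{-l\beta}\min\{(2^lh)^{r+1},(2^lh)^{1/2}\}.$$

Since $1/2<\beta<r+1$, these bounds sum to at most $C\varepsilon h^\beta$.

Only the second sum depends on $x$. By (4), the difference $\Delta_{h,x_k}^{r+1}$ of its $l$th term has norm at most $C\varepsilon2^{-\alpha j_l}\min\{(2^{j_l}h)^{r+1},1\}$. As the $j_l$ are distinct, these bounds sum to at most $C\varepsilon h^\alpha$. ∎

### 5.7. *Proof of the lower bounds in Theorems 3.2 and 3.3*

Since $\|g_t\|\le\|g\|_*$, it suffices to treat Theorem 3.2. Fix a small $\varepsilon$, and choose a constant integer $m$ such that $j(l+m)>j(l)$ for all $l$. In (5), take

$$\Lambda=m\mathbb N\cap[0,l^*],\qquad j_l=j(l),\qquad\delta_l^2=2^{j_ld}\omega_l/n .$$

Condition (4) holds by (15) and the definition of $l^*$.

Let $\sigma$ and $\sigma'$ differ only at $(l,k)$, and put $g=e^\sigma-e^{\sigma'}$. By (21), $|\lambda_\sigma-\lambda_{\sigma'}|\le C(|\partial_yg|+\lambda_0|g|)$. The Kullback–Leibler divergence therefore satisfies

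$$\begin{aligned}\mathrm{KL}(P_\sigma,P_{\sigma'})&=\iint\Big(\lambda_\sigma\log\frac{\lambda_\sigma}{\lambda_{\sigma'}}-\lambda_\sigma+\lambda_{\sigma'}\Big)\bar F_\sigma\ \le\ \iint\frac{(\lambda_\sigma-\lambda_{\sigma'})^2}{\lambda_{\sigma'}}\\&\le C\iint\Big(\frac{(\partial_yg)^2}{\lambda_0}+\lambda_0g^2\Big)\ \le\ C\delta_l^22^{-j_ld}\Big(\frac1{\omega_l}+1\Big)\ \le\ \frac{C_1}n .\end{aligned}$$

Here we used (21) again, together with $\omega_l\le2$.

We conclude by Assouad's argument. Give $\sigma$ the uniform distribution. For an estimator $\hat g$, let $\hat\sigma_{lk}$ be the sign of $\langle\hat g,\chi_{j_lk}\rangle$. A test between two laws at divergence at most $C_1$ has average error at least $\exp(-C_1)/4$ (Tsybakov 2009, Section 2.4). Hence $\mathbb P(\hat\sigma_{lk}\ne\sigma_{lk})\ge\kappa$.

The section $e_t^\sigma$ equals a constant plus $\varepsilon\sum_{l,k}\delta_l\sigma_{lk}\chi_{j_lk}$. By Bessel's inequality, the average risk is at least

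$$\kappa\sum_{l\in\Lambda}|\mathcal Z_{j_l}|\,2^{-j_ld}\delta_l^2\ \ge\ \kappa\sum_{l\in\Lambda}\rho_l\ \ge\ \kappa\psi_n .$$

The last step uses (16) and $\rho_{l+1}\asymp\rho_l$. ∎

### 5.8. *Proof of Theorem 4.1*

In both parts we take $j_l=\lfloor l\beta/\alpha\rfloor$ and $\delta_l=2^{-lb}$ in (5). Then (4) holds and $\delta_l\asymp2^{-sj_l}$.

(a) Take $\Lambda=m\mathbb N$ with $m\ge\alpha/\beta$, and all signs equal to $1$.

*Small models.* Given $j$, choose $l\in\Lambda$ such that $j_l-j$ lies between two sufficiently large constants. At least $2^{j_ld}/2$ of the functions $\chi_{j_lk}$ are then supported within single dyadic cubes of side $2^{-j}$, and so are orthogonal to $F_j$. By Bessel's inequality, the squared distance from $e_t$ to $F_j$ is at least $\kappa2^{-2js}$. As $\hat e^{(j)}_t\in F_j$, this settles all $j$ with $2^j\le n^{1/(2s+d)}$.

*Large models.* Let $2^j>n^{1/(2s+d)}$ and $j\le J_n$. In this step, $N=n2^{-jd}$, $c$ is a dyadic cube of side $2^{-j}$, and $I=I_{l_n}(t)$. Let $p(x,y)$ be the vector of tensor Legendre polynomials on $c\times I$, orthonormal for the uniform probability, with first coordinate $1$. On this rectangle,

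$$\hat e^{(j)}=p^\top G^{-1}\frac1{N|I|}\sum_{X_i\in c}\int_Ip(X_i,y)(Y_i-y)_+\,\mathrm dy,\qquad G=\frac1{N|I|}\sum_{X_i\in c}\int_Ipp^\top(X_i,y)\mathbf 1_{\{Y_i>y\}}\,\mathrm dy,$$

provided that $G$ is invertible. Let $\bar p(x)$ be the average of $p(x,\cdot)$ over $I$, and let $u$ be the average of $p(\cdot,t)$ over $c$. Put $z=N^{-1}\sum_{X_i\in c,\,Y_i>1}\bar p(X_i)$. By (6),

$$\mathbb EG=\exp(-t)\,\mathrm{Id}+O(\varepsilon+|I|),\qquad\mathbb Ez=\exp(-1)(1,0,\dots,0)^\top+O(\varepsilon).$$

Call $c$ good if $G$ and $z$ are within $\varepsilon$ of their means. For fixed $\varepsilon$, Chebyshev's inequality shows that this fails with probability $O(1/N)$. Take $\varepsilon$ small and $n$ large. On a good cube, $G$ is invertible, $u^\top G^{-1}z\ge1/4$, and at most $N$ individuals survive beyond age $1$.

Let $Z_c$ be the average of $\hat e_t^{(j)}-e_t$ over a good cube $c$. Let $\mathcal G$ be generated by all the pairs $(X_i,Y_i\wedge1)$. Since $(Y_i-y)_+=(Y_i\wedge1-y)_++(Y_i-1)_+$ for $y\le1$,

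$$Z_c=a_0+\sum_{X_i\in c,\,Y_i>1}a_i(Y_i-1),\qquad a_i=u^\top G^{-1}\bar p(X_i)/N,$$

where $a_0$ and the $a_i$ are $\mathcal G$-measurable. The weights $a_i$ sum to at least $1/4$, so the sum of their squares is at least $1/(16N)$.

Given $\mathcal G$, the variables $Y_i-1$ in this sum are independent. By (6), their variances are bounded below and their fourth moments are bounded above. Hence

$$\mathbb E(Z_c^2|\mathcal G)\ge\kappa/N,\qquad \mathbb E(Z_c^4|\mathcal G)\le C\{\mathbb E(Z_c^2|\mathcal G)\}^2 .$$

The Paley–Zygmund inequality gives $\mathbb P(Z_c^2\ge\kappa/N\mid\mathcal G)\ge\kappa$.

By Markov's inequality, at least half of the cubes are good, except with probability $C2^{jd}/n$. The $Z_c$ are independent given $\mathcal G$. By Chebyshev's inequality, except with a further probability $C2^{-jd}$, a fixed proportion of them satisfy $Z_c^2\ge\kappa/N$. In that case

$$\|\hat e_t^{(j)}-e_t\|^2\ge2^{-jd}\sum_{c\text{ good}}Z_c^2\ge\kappa2^{jd}/n\ge\kappa n^{-2s/(2s+d)}.$$

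Summed over the large models, the exceptional probabilities are at most $C(2^{J_nd}/n+n^{-d/(2s+d)})$, which tends to zero.

(b) Take $t=0$ and $\Lambda=\{l\}$, where $j=j_l$ satisfies $2^j\asymp n^{1/(2s+d)}$. Draw the signs independently and uniformly. With $g_k=2^{jd/2}\chi_{jk}$, the regression function is a constant plus $\vartheta\sum_k\sigma_{lk}g_k$, where $\vartheta^2\asymp1/n$. By (6), $\operatorname{Var}(Y|X)\ge\kappa$.

Condition on the covariates, and write $\langle\hat g,g_k\rangle=a_0+\sum_ia_iY_i$. Averaged over the signs, the mean squared error of this coefficient is at least

$$\vartheta^2\Big(1-\sum_ia_ig_k(X_i)\Big)^2+\kappa\sum_ia_i^2\ \ge\ \Big(\vartheta^{-2}+\kappa^{-1}\sum_ig_k^2(X_i)\Big)^{-1},$$

by the Cauchy–Schwarz inequality. By Jensen's inequality, the expectation of the right-hand side is at least $\kappa/n$. Summing over $k\in\mathcal Z_j$ gives an average risk of at least $\kappa2^{jd}/n\ge\kappa n^{-2s/(2s+d)}$. ∎

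## References

Brunel, E., and Comte, F. (2011), 'Conditional Mean Residual Life Estimation', *Journal of Nonparametric Statistics*, 23, 471–495.

Brunel, E., Comte, F., and Lacour, C. (2010), 'Minimax Estimation of the Conditional Cumulative Distribution Function', *Sankhya A*, 72, 293–330.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, Philadelphia: SIAM.

DeVore, R.A., and Lorentz, G.G. (1993), *Constructive Approximation*, Berlin: Springer.

Dümbgen, L., van de Geer, S.A., Veraar, M.C., and Wellner, J.A. (2010), 'Nemirovski's Inequalities Revisited', *American Mathematical Monthly*, 117, 138–160.

Hall, P., Kerkyacharian, G., and Picard, D. (1998), 'Block Threshold Rules for Curve Estimation Using Kernel and Wavelet Methods', *Annals of Statistics*, 26, 922–942.

Hall, W.J., and Wellner, J.A. (1981), 'Mean Residual Life', in *Statistics and Related Topics*, Amsterdam: North-Holland, pp. 169–184.

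Hall, W.J., and Wellner, J.A. (2017), 'Estimation of Mean Residual Life', arXiv:1707.02484 (updated version of a 1979 report).

Heinrich, S. (2001), 'Multilevel Monte Carlo Methods', in *Large-Scale Scientific Computing*, Lecture Notes in Computer Science 2179, Berlin: Springer, pp. 58–67.

Kunkel, L., Trabs, M., and Gneiting, T. (2026), 'Minimax Theory for Distributional Regression Under a General Class of Multivariate Scoring Rules', arXiv:2612.00385.

McLain, A.C., and Ghosh, S.K. (2011), 'Nonparametric Estimation of the Conditional Mean Residual Life Function with Censored Data', *Lifetime Data Analysis*, 17, 514–532.

Neumann, M.H., and von Sachs, R. (1997), 'Wavelet Thresholding in Anisotropic Function Classes and Application to Adaptive Estimation of Evolutionary Spectra', *Annals of Statistics*, 25, 38–76.

Nikol'skii, S.M. (1975), *Approximation of Functions of Several Variables and Imbedding Theorems*, Berlin: Springer.

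Pic, R., Dombry, C., Naveau, P., and Taillardat, M. (2023), 'Distributional Regression and Its Evaluation with the CRPS: Bounds and Convergence of the Minimax Risk', *International Journal of Forecasting*, 39, 1564–1572.

Tang, R., and Yang, Y. (2025), 'Minimax Optimal Rates for Regression on Manifolds and Distributions', arXiv:2506.07504.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wegkamp, M. (2003), 'Model Selection in Nonparametric Regression', *Annals of Statistics*, 31, 252–273.

Yang, G.L. (1978), 'Estimation of a Biometric Function', *Annals of Statistics*, 6, 112–116.
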